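\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Inference without Bounded Influence]{Design-Based Inference without Bounded Influence in Models of Binary Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

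\begin{abstract}
We study inference on direct treatment effects from one experiment on a fixed population whose members respond to each other's binary outcomes. Menzel (2025) develops an asymptotic theory for inverse probability weighting under the condition that the average influence of one unit on another vanishes. We remove that condition when own effects are monotone and an assignment reaches other units only through its recipient's outcome. This covers unique equilibria, extremal equilibria with strategic complements, and potential maximizers, on any network. A recentered estimator is then unbiased conditional on the entire outcome vector. Its variance equals the mean of an observable statistic plus a term counting \emph{tipping pairs}, which are pairs of assignments that change outcomes together but not separately. For nondegenerate Bernoulli experiments, the feasible $t$-statistic is conditionally normal up to an error of order $n^{-1/2}+J_n$, where $J_n$ is the expected number of tipping pairs per unit. Uniqueness of equilibrium gives $J_n=0$, however strong the spillovers. The minimax mean squared error is of order $(1+J_n)/n$. With at most $K\ge2$ equilibria and no bound on $J_n$, the minimax absolute error is of order $\sqrt{\log K/n}$. We also treat real-valued outcomes driven by a latent binary equilibrium, and show that bounded influence alone does not justify the earlier normal limit.
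\end{abstract}

\maketitle

\section{Introduction}

We ask what a single randomized experiment reveals about direct effects when units respond to each other's binary outcomes. A household may adopt a technology because it was offered a subsidy, or because its neighbors adopted. A person may escape infection because of her own vaccine, or because a transmission chain was broken far away. In such populations one assignment can alter a large share of all outcomes, and the average direct effect can itself depend on the realized allocation.

\citet{Men25} accepts this dependence and takes as his target an effect that is contingent on the allocation. His main result, Theorem 5.3, states that the error of the inverse probability weighting (IPW) estimator is asymptotically normal. The key hypothesis is \emph{Bounded Influence}. If $C_n$ bounds the average influence of other units' assignments on an outcome, then for the direct effect in a Bernoulli experiment the theorem requires $nC_n^2\to0$. The normalization in that theorem is infeasible, and conditions for consistent variance estimation are left open, as is conditional inference. The theorem also makes no use of the equilibrium conditions. We show that for binary interactions those conditions can take the place of Bounded Influence.

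\subsection{Contribution}

We assume that own effects are monotone, and that an assignment affects others only if it changes its recipient's outcome. Cross effects may have any size, range and sign, and the network need not be known. Within this class we strengthen the earlier theory in four ways.

First, the only feature of interference that enters the error bounds is the expected number $J_n$ of tipping pairs per unit. It is at most $2nC_n$. It is zero whenever equilibrium is unique, and there $C_n$ can be as large as $1/2$.

Second, the conclusions are conditional and feasible. A recentered IPW estimator is unbiased given the whole outcome vector, and we find its conditional variance exactly (Theorem \ref{thm:mse}). Our main result, Theorem \ref{thm:clt}, is a finite-sample normal approximation for its $t$-statistic, again given all outcomes. It allows dependent designs and a variance that does not stabilize. In the leading case, $J_n\to0$ is necessary and sufficient for the variance estimator to be asymptotically unbiased, and the same condition delivers normality. The resulting intervals have asymptotically exact coverage.

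Third, the unmodified IPW estimator with Menzel's normalization is asymptotically normal for real-valued outcomes that depend on own treatment and a latent binary action (Theorem \ref{thm:real}). Here we need $J_n\to0$ and a condition on the scale that is weaker than $nC_n^2\to0$. Some condition of the first kind is unavoidable: Example \ref{ex:counter} meets the hypotheses of his Theorem 5.3 but has the limit $N(0,2)$.

Fourth, we find the minimax rate over all designs and estimators, in terms of $J_n$ and in terms of the number of equilibria (Theorems \ref{thm:lower} and \ref{thm:count}).

The earlier paper also covers spillover exposures and interactions through outcomes with many values. We do not improve on it in those settings, and Section \ref{sec:limits} shows that our conclusions fail there.

\subsection*{Organization}

Section \ref{sec:setup} describes the model and the experiment. Section \ref{sec:effects} defines the estimands and estimators, and Section \ref{sec:stat} states their properties. All proofs are in the appendices.

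\subsection*{Literature}

\textbf{Unknown interference.} \citet{SAH21} introduced the assignment-conditional direct effect. They and \citet{Sav24} obtain consistency by limiting the average amount of interference. \citet{Cho21} allows arbitrary interference with binary outcomes, but for different estimands with weaker causal content.

\textbf{Limit theorems.} Existing normal limits rest on sparse or weak interference \citep{Chi18}, decay with network distance \citep{Leu22}, smooth responses to a market price \citep{MWX21}, or smooth responses to the treated share of neighbors on random or convergent graphs \citep{LW22,PW26}. We make none of these assumptions. Without interference, monotonicity is known to identify the randomization variance for binary outcomes; see \citet{DM19}.

\textbf{Equilibrium restrictions.} Our mediation condition is the non-bossiness of \citet{SS81}, applied to potential outcomes. Extremal equilibria are studied by \citet{MR90}. \citet{PD96} used uniqueness of solutions to study conditional independence in discrete systems with feedback.

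\textbf{Methods.} The closest mathematical precedent is the work of \citet{BR16} and \citet{LM22} on hulls of Poisson processes, where points that do not affect the hull stay random given the hull. The axioms of \citet{LM22} rule out the analog of a tipping pair (their Lemma 2.8), so their setting corresponds to $J_n=0$. Our normal approximation uses a Stein coupling in the sense of \citet{CR10}, and self-normalization of conditionally centered sums as in \citet{CJ98}. The lower bounds use exponential races, as do \citet{LEG18} for channel simulation and \citet{OS19} for counterfactuals.

\section{Problem Description}\label{sec:setup}

There are $n$ units. An assignment $\bd\in\{0,1\}^n$ produces the fixed potential outcomes $\Y(\bd)\in\{0,1\}^n$. We write $Y_i(t;\bd_{-i})$ when $d_i$ is set to $t$. The vector $\bd^i$ is $\bd$ with coordinate $i$ reversed, and $\bd^{ij}:=(\bd^i)^j$.

\subsection{The Equilibrium Model}

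The model we have in mind selects $\Y(\bd)$ among the solutions $\by$ of
\begin{equation}\label{eq:model}
y_i=h_i(d_i,\by_{-i}),\qquad i=1,\dots,n,
\end{equation}
where each $h_i$ is binary and nondecreasing in $d_i$. The functions $h_i$ are unknown and absorb the network and all heterogeneity. Most results use only the following property of the reduced form.

\begin{ass}\textbf{(Outcome-Mediated Interference)}\label{ass:med}
For all $\bd$ and $i$, (a) $Y_i(1;\bd_{-i})\ge Y_i(0;\bd_{-i})$, and (b) if $Y_i(\bd^i)=Y_i(\bd)$, then $\Y(\bd^i)=\Y(\bd)$.
\end{ass}

\begin{prp}\textbf{(Equilibrium Selection)}\label{prp:select}
Assumption \ref{ass:med} is equivalent to
\begin{equation}\label{eq:star}
Y_i(\bd)\ne d_i\quad\Longrightarrow\quad\Y(\bd^i)=\Y(\bd).
\end{equation}
It holds in each of the following cases.
\begin{itemize}
\item[(a)] The system \eqref{eq:model} has exactly one solution for every $\bd$.
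\item[(b)] Each $h_i$ is nondecreasing in all arguments, and the smallest solution is always selected, or the largest is.
\item[(c)] $\Y(\bd)$ maximizes $\Phi(\by)+\sum_i\beta_id_iy_i$ over a fixed nonempty set of profiles, where $\Phi$ is arbitrary, $\beta_i\ge0$, and ties are broken by a fixed order.
\end{itemize}
\end{prp}

\subsection{Network Experiment}

The researcher draws $\D$ from a known distribution $\pi_0$ and observes $\D$ and $\Y:=\Y(\D)$. This draw is the only source of randomness.

\begin{ass}\textbf{(Experimental Assignment)}\label{ass:design}
The design $\pi_0$ has full support, and $p_i:=\PP(D_i=1\mid\D_{-i})$ lies in $[1/B_n,1-1/B_n]$. There are sets $\mathcal A(i)\ni i$ of size at most $A_n$, with $j\in\mathcal A(i)$ if and only if $i\in\mathcal A(j)$, such that $p_i$ depends only on assignments in $\mathcal A(i)\setminus\{i\}$.
\end{ass}

These are uniform, conditional versions of Menzel's positivity and design dependence conditions. Independent assignment has $A_n=1$. For his hierarchical design with interior treatment probabilities, $A_n$ is the largest cluster size.

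\subsection{Running Examples}

\begin{ex}\textbf{(Sequential Choice)}\label{ex:seq}
Let $h_i$ depend on $d_i$ and, in any way, on $y_1,\dots,y_{i-1}$. The solution is unique. In an extreme case, $y_i=d_i$ for $i\le n/2$, and every later outcome equals the parity of the first $n/2$ outcomes.
\end{ex}

\begin{ex}\textbf{(Contagion)}\label{ex:zero}
Let $d_i=0$ denote vaccination, and let $U_i\in\{0,1\}$ indicate that the vaccine fails for unit $i$. Take $h_i=\max\{d_i,U_i\}\gamma_i(\by_{-i})$ with $\gamma_i$ binary and nondecreasing, and select the smallest solution. Menzel's Patient-Zero scenario has $\gamma_i\equiv1$ for one unit, while for the others $\gamma_i$ indicates an infected neighbor.
\end{ex}

\begin{ex}\textbf{(Critical Mass)}\label{ex:mass}
Let $h_i=d_i\one\{\sum_{j\ne i}y_j\ge k-1\}$ with $k\ge2$. The only possible solutions are $\mathbf 0$ and $\bd$, and the largest is $\bd\,\one\{\sum_jd_j\ge k\}$. Up to recoding, this describes the followers in Menzel's smoking example.
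\end{ex}

\begin{ex}\textbf{(Pairs)}\label{ex:pairs}
Units are matched in pairs $\{i,i'\}$, and $h_i=\max\{d_i,y_{i'}\}$. The smallest solution is $Y_i(\bd)=\max\{d_i,d_{i'}\}$.
\end{ex}

\section{Average Causal Effects}\label{sec:effects}

\subsection{Contingent Direct Effects}

Call unit $i$ \emph{inert} at $\bd$ if reversing its assignment leaves its outcome unchanged, and \emph{discordant} if its outcome differs from its assignment. The indicators are
\[
I_i(\bd):=\one\{Y_i(\bd^i)=Y_i(\bd)\},\qquad X_i(\bd):=\one\{Y_i(\bd)\ne d_i\}.
\]
We omit the argument when it is $\D$. Only $X_i$ is observed. For weights $w_i=w_i(\Y)\in[-1,1]$, define
\[
\tau_w:=\frac1n\sum_iw_i\{Y_i(1;\D_{-i})-Y_i(0;\D_{-i})\}=\frac1n\sum_iw_i(1-I_i).
\]
Unit weights give the contingent direct effect of \citet{Men25}, which we denote by $\tau$. His average counterfactuals $V^*(t):=n^{-1}\sum_iY_i(t;\D_{-i})$ equal $n^{-1}\sum_iY_i+\tau_w$ with $w_i=t-Y_i$. The weights may also pick out a subgroup defined by realized outcomes, such as the units with an infected neighbor.

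\subsection{Estimation}

We use IPW after subtracting $1-p_i$ from the outcome. With $q_i:=p_i(1-Y_i)+(1-p_i)Y_i$, checking the four values of $(D_i,Y_i)$ gives
\begin{equation}\label{eq:est}
\hat\tau_w:=\frac1n\sum_iw_i\Big(\frac{D_i}{p_i}-\frac{1-D_i}{1-p_i}\Big)(Y_i-1+p_i)=\frac1n\sum_iw_i\Big(1-\frac{X_i}{q_i}\Big).
\end{equation}
We write $\hat\tau$ for unit weights. The implied estimator of $V^*(0)$ is Menzel's. The implied estimator of $1-V^*(1)$ is his estimator applied to $1-Y_i$. The purpose of the recentering is that units which are not inert contribute nothing to the scaled error
\[
W:=n(\hat\tau_w-\tau_w)=\sum_iw_i(I_i-X_i/q_i).
\]

To estimate the variance of $W$, hold $\Y$ fixed and put
\[
L(\bd):=\sum_kw_k\frac{\one\{d_k\ne Y_k\}}{\pi_0(d_k\mid\bd_{-k})},\qquad\delta_i(\bd):=L(\bd)-L(\bd^i),\qquad a_i:=X_i\frac{1-q_i}{q_i}.
\]
Our variance estimator is
\begin{equation}\label{eq:var}
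\hat\Omega:=\sum_iw_ia_i\delta_i(\D).
\end{equation}
It uses only the data and the design. Under independent assignment it reduces to $\sum_iw_i^2X_i(1-q_i)/q_i^2$.

\section{Statistical Properties}\label{sec:stat}

Assumptions \ref{ass:med} and \ref{ass:design} are maintained in this section unless stated otherwise.

\subsection{Preliminaries}

Each assignment enters one equation of \eqref{eq:model}, so the assignments at which a given $\by$ is a solution form a product set. If the solution is always unique, conditioning on $\Y$ therefore fixes the assignments of the units that are not inert and places no constraint on the rest. With several solutions the selection rule adds constraints. We only need to count those that involve two units.

\begin{dfn}
An ordered pair $i\ne j$ is a \emph{tipping pair} at $\bd$ if
\[
\Y(\bd^i)=\Y(\bd^j)=\Y(\bd)\ne\Y(\bd^{ij}).
\]
Let $M_{ij}(\bd)$ indicate this event, with $M_{ii}:=0$, and put
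\[
M_i:=\sum_jM_{ij},\qquad F:=\sum_{i,j}w_iw_jM_{ij},\qquad J_n:=\frac1n\sum_i\E M_i.
\]
\end{dfn}

For comparison, let $\varphi_{ij}(t):=|Y_j(t;\D_{-j})-Y_j(t;(\D^i)_{-j})|$ and $C_n:=\max_{j,t}n^{-1}\sum_{i\ne j}\E\varphi_{ij}(t)$. This is the smallest constant in Menzel's Assumption 5.4 under independent assignment, and is no larger than that constant otherwise. Put $\bar\varphi_{ij}:=\max_t\varphi_{ij}(t)$.

\begin{prp}\textbf{(Tipping and Influence)}\label{prp:tip}
(a) $J_n\le n^{-1}\sum_{i\ne j}\E[\bar\varphi_{ij}\bar\varphi_{ji}]\le2nC_n$.
(b) If $\Y(\bd)$ is the unique solution of \eqref{eq:model} for every $\bd$, then $J_n=0$.
\end{prp}

Products of reciprocal influences also appear in Appendix C of \citet{Men25}. Without Assumption \ref{ass:med} they do not control normality; see Example \ref{ex:cycle}.

In Example \ref{ex:seq} we have $J_n=0$, although the parity case has $C_n=1/2$. In Example \ref{ex:zero}, an inert unit has $U_i=1$ or $\gamma_i(\Y_{-i})=0$. Reassigning any set of such units leaves the iteration of $h$ from $\mathbf 0$ unchanged, so $J_n=0$ on every network. In Example \ref{ex:mass}, $J_n\le n\PP(\sum_jD_j=k-2)$. Under a Bernoulli$(p)$ design this is exponentially small when $k/n$ stays away from $p$. In Example \ref{ex:pairs} with fair coins, $J_n=1/4$.

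\subsection{Assumptions}

Our bounds hold for each $n$. For limit statements we add two conditions.

\begin{ass}\textbf{(Asymptotic Rate)}\label{ass:rate}
There are constants $v_n>0$ with $\PP(\hat\Omega\ge2v_n)\to1$ and $nA_n^2B_n^2=o(v_n^{3/2})$.
\end{ass}

\begin{ass}\textbf{(Rare Tipping)}\label{ass:tip}
$nJ_n=o(v_n)$.
\end{ass}

When $v_n\asymp nA_nB_n$, as in the earlier paper, the rate conditions read $A_nB_n=o(n)$ and $J_n=o(A_nB_n)$. We do not require $\hat\Omega/v_n$ to converge.

\subsection{Asymptotic Results}

\begin{thm}\textbf{(Conditional Unbiasedness and Variance)}\label{thm:mse}
For every $n$,
\[
\E[W\mid\Y]=0,\qquad\E[W^2\mid\Y]=\E[\hat\Omega\mid\Y]+\E[F\mid\Y].
\]
Moreover, $\E(\hat\tau_w-\tau_w)^2\le(A_nB_n+J_n)/n$.
\end{thm}

Consistency thus needs only $A_nB_n+J_n=o(n)$. For unit weights, $\E W^2-\E\hat\Omega=nJ_n$. Hence $\hat\Omega/n$ is asymptotically unbiased for the variance of $\sqrt n(\hat\tau-\tau)$ if and only if $J_n\to0$. The main theorem shows that the term which biases the variance also bounds the departure from normality.

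Let $T_\kappa:=W/(\hat\Omega+\kappa)^{1/2}$, with $T_\kappa:=0$ if $\hat\Omega+\kappa\le0$. For $Z\sim N(0,1)$, put
\[
\Delta_\kappa:=\sup_f\big|\E[f(T_\kappa)\mid\Y]-\E f(Z)\big|,
\]
where the supremum is over $1$-Lipschitz functions $f:\mathbb R\to[0,1]$.

\begin{thm}\textbf{(Conditional Normality)}\label{thm:clt}
For every $v=v(\Y)>0$, the feasible statistic $T_0$ satisfies
\begin{equation}\label{eq:main}
\Delta_0\le\frac{17nA_n^2B_n^2}{v^{3/2}}+\frac3v\sum_i\E[M_i\mid\Y]+\PP(\hat\Omega<2v\mid\Y).
\end{equation}
More generally, for every real $\kappa=\kappa(\Y)$,
\begin{equation}\label{eq:general}
\begin{split}
\Delta_\kappa\le{}&\frac{17nA_n^2B_n^2}{v^{3/2}}+\E\Big[\frac{|F-\kappa|}{v}+\sum_i\min\Big\{\frac{2M_i}{v},\frac{M_i^2}{v^{3/2}}\Big\}\,\Big|\,\Y\Big]\\
&+\PP(\hat\Omega+\kappa<2v\mid\Y).
\end{split}
\end{equation}
\end{thm}

The second bound gives the correct normalization when tipping is common. In Example \ref{ex:pairs} with fair coins and unit weights, $\kappa=n/4$ and $v=n/8$ yield $\E\Delta_\kappa=O(n^{-1/2})$.

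\subsection{Inference}

\begin{cor}\textbf{(Conditional Coverage)}\label{cor:ci}
(a) Under Assumptions \ref{ass:rate} and \ref{ass:tip}, $\sup_x|\PP(T_0\le x\mid\Y)-\PP(Z\le x)|\to0$ in probability. In particular, for the normal quantile $z_{1-\alpha/2}$,
\[
\PP\Big(|\hat\tau_w-\tau_w|\le z_{1-\alpha/2}\max\{\hat\Omega,0\}^{1/2}/n\ \Big|\ \Y\Big)\stackrel{p}{\to}1-\alpha.
\]
(b) For independent assignment with $B_n\le B$, unit weights, and any $\eta\in(0,1)$,
\[
\E\Delta_0\le c(B,\eta)\,(n^{-1/2}+J_n)+\PP(\tau>1-\eta),
\]
where $c(B,\eta)$ depends only on $B$ and $\eta$.
\end{cor}

Coverage therefore holds given which equilibrium was played, or given whether an outbreak took place and whom it reached.

\subsection{Real-Valued Outcomes}

Now let the recorded outcome be $O_i(\bd)=g_i(d_i,Y_i(\bd))$ for unknown functions $g_i$ with values in $[-1,1]$. The action $Y_i$ need not be observed. This includes arbitrary bounded outcomes without interference. Taking $g_i(d,y)=1-y$ for some units also allows own effects of unknown, unit-specific sign. Under independent assignment, put
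\begin{gather*}
\xi_i:=\Big(\frac{D_i}{p_i}-\frac{1-D_i}{1-p_i}\Big)O_i,\qquad\tau_i^O:=O_i(1;\D_{-i})-O_i(0;\D_{-i}),\\
\omega_n(\D):=\frac1n\sum_ip_i(1-p_i)\Big(\frac{O_i(1;\D_{-i})}{p_i}+\frac{O_i(0;\D_{-i})}{1-p_i}\Big)^2.
\end{gather*}
Let $\hat\tau^O$ and $\tau^O$ be the averages of $\xi_i$ and $\tau_i^O$. Together with $\omega_n$, these are the estimator, estimand and normalization of \citet{Men25} for the direct effect.

\begin{thm}\textbf{(Unmodified IPW Estimator)}\label{thm:real}
Suppose that assignments are independent, $B_n=O(1)$, $J_n\to0$, and $\PP(\omega_n\ge c)\to1$ for some $c>0$. Suppose that $\omega_n(\D)-\tilde\omega_n(\D)\stackrel{p}{\to}0$ for some functions $\tilde\omega_n$ with
\begin{equation}\label{eq:scale}
\sum_i\E|\tilde\omega_n(\D^i)-\tilde\omega_n(\D)|=o(\sqrt n).
\end{equation}
Then $\sqrt n(\hat\tau^O-\tau^O)/\sqrt{\omega_n}\stackrel{d}{\to}N(0,1)$. The sample variance is conservative:
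\[
\frac1n\sum_i(\xi_i-\hat\tau^O)^2=\omega_n+\frac1n\sum_i(\tau_i^O-\tau^O)^2+o_p(1).
\]
\end{thm}

Condition \eqref{eq:scale} concerns a single aggregate. It holds if $\omega_n$ converges in probability to a constant, or is determined up to $o_p(1)$ by a fixed set of $o(\sqrt n)$ assignments. It also holds under Menzel's condition $nC_n^2\to0$ for the outcomes $O_i$, because the left side is $O(nC_n)$ for $\tilde\omega_n=\omega_n$.

\subsection{Minimax Rates}

The lower bounds below apply to every design on $\{0,1\}^n$, whether or not it satisfies Assumption \ref{ass:design}.

\begin{thm}\textbf{(Cost of Tipping)}\label{thm:lower}
Let $m\in\{1,\dots,n\}$. For every design and estimator $\tilde\tau(\D,\Y)$, there are potential outcomes satisfying Assumption \ref{ass:med} with $J_n\le m-1$ and
\[
\E(\tilde\tau-\tau)^2\ge\frac{m}{72n}.
\]
\end{thm}

With fair coins, Theorem \ref{thm:mse} gives the matching upper bound $(m+1)/n$. The next result needs no bound on $J_n$.

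\begin{thm}\textbf{(Cost of Multiplicity)}\label{thm:count}
Consider potential outcomes that satisfy Assumption \ref{ass:med} and solve a system \eqref{eq:model}.
\begin{itemize}
\item[(a)] Let $\bar K$ be the expected number of solutions at $\D$. Under independent assignment,
\[
\E|\hat\tau-\tau|\le B_n\sqrt{2\log(2\bar K)/n}.
\]
\item[(b)] There is an $n_0$ such that the following holds for $n\ge n_0$ and $2\le K\le2^n$. For every design and estimator, some such model with at most $K$ solutions at each $\bd$ has
\[
\E|\tilde\tau-\tau|\ge\tfrac1{200}\sqrt{\log K/n}.
\]
\end{itemize}
\end{thm}

Uniformly consistent estimation over models with at most $K$ equilibria is thus possible exactly when $\log K=o(n)$. The estimator does not need to know $K$. In Example \ref{ex:mass} it is root-$n$ consistent even at $k/n=p$.

\subsection{Limits of the Results}\label{sec:limits}

In the following examples assignments are fair coins, $s_i:=2D_i-1$, and $\hat V(t)$ is the unmodified IPW estimator of $V^*(t)$.

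\begin{ex}\textbf{(Bounded Influence Is Not Sufficient)}\label{ex:counter}
Record the outcome in Example \ref{ex:pairs} as $2Y_i-1$. Then
\[
\sqrt n\{\hat V(0)-V^*(0)\}=-n^{-1/2}\sum_is_is_{i'}\stackrel{d}{\to}N(0,2),
\]
because each of $n/2$ independent products appears twice. Given $\D_{-i}$, the $i$th summand has variance one, so Menzel's normalization is identically one. Outcomes and weights are bounded, and the influence constant is $2/n$. His Theorem 5.3 would give $N(0,1)$, and so it needs a further hypothesis. Since $J_n=1/4$, the example also shows that $J_n\to0$ cannot be relaxed to $J_n=O(1)$ in Theorem \ref{thm:real}.
\end{ex}

\begin{ex}\textbf{(Binary Mediation Is Needed)}\label{ex:cycle}
Split the units into three groups of odd size $n/3$, indexed modulo $3$. Let $Z_l$ be the standardized sum of the $s_i$ in group $l$. Give each unit in group $l$ the outcome $\operatorname{sgn}Z_{l-1}$. Own effects are zero, and no two units influence each other. Yet
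\[
\sqrt n\{\hat V(1)-V^*(1)\}=3^{-1/2}\sum_lZ_l\operatorname{sgn}Z_{l-1}.
\]
The normalization is again one. The limit has mean zero and third moment $6\cdot3^{-3/2}(2/\pi)^{3/2}$, so it is not normal. After recoding to $\{0,1\}$, only Assumption \ref{ass:med}(b) fails.

The four-valued outcome $D_i-1+\operatorname{sgn}Z_{l-1}$ has the same error. It is odd exactly when $D_i=1$, so it is the unique solution of a system of the form \eqref{eq:model}. It satisfies both parts of Assumption \ref{ass:med} and has no tipping pairs.
\end{ex}

\begin{ex}\textbf{(Spillover Effects)}
Let $n=2m$. For $i\le m$ set $y_i=d_i$ and $y_{m+i}=y_i\zeta_P$, where $P$ is the parity of $y_1+\dots+y_m$ and $\zeta_0,\zeta_1\in\{0,1\}$ are unknown. The solution is unique. For each untreated $i\le m$, the contingent effect of $D_i$ on $Y_{m+i}$ is $\zeta_{1-P}$, while the data depend only on $\zeta_P$. The average of these spillover effects therefore has no estimator that is consistent for all four values of $(\zeta_0,\zeta_1)$.
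\end{ex}

\section{Conclusion}

When interference runs through binary outcomes, strong spillovers alone do not obstruct inference on contingent direct effects. The obstacle is equilibrium selection, and tipping pairs measure its contribution to the variance exactly. If they are rare, a simple interval has asymptotically exact coverage given all realized outcomes. Rarity has to be argued from the model: in the proof of Theorem \ref{thm:lower}, the data have the same distribution for every block size $m$ dividing $n$. It remains open which restrictions allow a similar theory for ordered actions or spillover exposures.

\appendix

\section{Proofs for Results in Section \ref{sec:setup}}

\noindent\textsc{Proof of Proposition \ref{prp:select}.}
Suppose Assumption \ref{ass:med} holds and $Y_i(\bd)\ne d_i$. Moving $d_i$ to $Y_i(\bd)$ preserves $Y_i$ by part (a), and then preserves $\Y$ by part (b). Conversely, \eqref{eq:star} rules out $Y_i(0;\bd_{-i})=1$ together with $Y_i(1;\bd_{-i})=0$. If $Y_i(\bd^i)=Y_i(\bd)$, the premise of \eqref{eq:star} holds at $\bd$ or at $\bd^i$, which gives part (b).

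To verify \eqref{eq:star}, let $\by=\Y(\bd)$ with $y_i\ne d_i$, and let $\by'=\Y(\bd^i)$. In cases (a) and (b), $\by$ still solves \eqref{eq:model} at $\bd^i$, since $h_i$ is nondecreasing in $d_i$. This settles (a).

In case (b) with the smallest solution, it follows that $\by'\le\by$. The smallest solution is the limit of iterating $h$ from $\mathbf 0$, so it is nondecreasing in $\bd$. If $d_i=0$, this gives $\by'\ge\by$. If $d_i=1$, then $y_i'=0$ and $h_i(1,\by'_{-i})\le h_i(1,\by_{-i})=0$. Hence $\by'$ is a solution at $\bd$, and again $\by'\ge\by$. For the largest solution, exchange the labels $0$ and $1$ in both $\bd$ and $\by$.

In case (c), moving $d_i$ to $y_i$ adds at least as much to the objective at $\by$ as at any other profile. So $\by$ remains a maximizer and no new maximizer appears. The fixed order again selects $\by$.\qed

\section{Proofs for Results in Section \ref{sec:stat}}

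We write $A,B$ for $A_n,B_n$. By Assumption \ref{ass:med}(b), $I_i(\bd)=1$ if and only if $\Y(\bd^i)=\Y(\bd)$.

\medskip\noindent\textsc{Proof of Proposition \ref{prp:tip}.}
Let $(i,j)$ be a tipping pair at $\bd$. Reversing $i$ at $\bd^j$ changes $\Y$, and hence changes $Y_i$. Thus $Y_i(\bd^{ij})\ne Y_i(\bd^j)=Y_i(\bd^i)$, which gives $\bar\varphi_{ji}=1$ at $\bd$. By symmetry $\bar\varphi_{ij}=1$. So $M_{ij}\le\bar\varphi_{ij}\bar\varphi_{ji}\le\varphi_{ij}(0)+\varphi_{ij}(1)$, proving (a).

For (b), $\Y(\bd)$ solves equation $i$ at $\bd^i$, equation $j$ at $\bd^j$, and the other equations at $\bd$. It is therefore a solution at $\bd^{ij}$, and $\Y(\bd^{ij})$ would be a second one.\qed

\subsection{Summation by Parts}

Fix an attainable $\by$. Let $\mathcal D_{\by}:=\{\bd:\Y(\bd)=\by\}$, and let $\E_{\by}$ denote expectation given $\Y=\by$. On $\mathcal D_{\by}$ the quantities $w_i$, $v$ and $\kappa$ are constant. Put $e_i:=\sum_jw_jM_{ij}$, so that $|e_i|\le M_i$ and $F=\sum_iw_ie_i$.

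\begin{lem}\label{lem:parts}
The following hold on $\mathcal D_{\by}$.
\begin{itemize}
\item[(a)] $X_i\le I_i$, and $M_i>0$ implies $I_i-X_i=1$.
\item[(b)] If $X_i(\bd)=1$, then $\bd^i\in\mathcal D_{\by}$ and $I_j(\bd^i)-I_j(\bd)=M_{ij}(\bd^i)$ for all $j$. Consequently,
\begin{equation}\label{eq:incr}
W(\bd^i)-W(\bd)=\delta_i(\bd)+e_i(\bd^i).
\end{equation}
\item[(c)] For every function $G$ on $\mathcal D_{\by}$, with terms read as zero when $a_i=0$,
\begin{align}
\E_{\by}[a_iG(\D^i)]&=\E_{\by}[(I_i-X_i)G(\D)],\label{eq:swap}\\
\E_{\by}[WG(\D)]&=\sum_iw_i\E_{\by}\big[a_i\{G(\D^i)-G(\D)\}\big].\label{eq:parts}
\end{align}
In particular, $\E_{\by}a_i\le1$.
\end{itemize}
\end{lem}

\noindent\textsc{Proof.}
(a) The first claim is \eqref{eq:star}. If $M_{ij}(\bd)=1$, then $I_i(\bd)=1$. If also $X_i(\bd)=1$, then $i$ is discordant at $\bd^j\in\mathcal D_{\by}$. Now \eqref{eq:star} gives $\Y(\bd^{ij})=\by$, a contradiction.

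(b) By \eqref{eq:star}, $\bd^i\in\mathcal D_{\by}$. The case $j=i$ is immediate. For $j\ne i$, the definition gives $M_{ij}(\bd^i)=I_j(\bd^i)\{1-I_j(\bd)\}$, so it suffices to show $I_j(\bd)\le I_j(\bd^i)$. If $I_j(\bd)=1$, then $i$ is discordant at $\bd^j\in\mathcal D_{\by}$. Hence $\Y(\bd^{ij})=\by$, that is, $I_j(\bd^i)=1$. Equation \eqref{eq:incr} follows from $W=\sum_jw_jI_j-L$.

(c) The map $\bd\mapsto\bd^i$ is a bijection from $\{\bd\in\mathcal D_{\by}:X_i=1\}$ onto $\{\bd\in\mathcal D_{\by}:I_i-X_i=1\}$. On the first set, $\pi_0(\bd)a_i(\bd)=\pi_0(\bd^i)$. This proves \eqref{eq:swap}. Since $W=\sum_iw_i(I_i-X_i-a_i)$, equation \eqref{eq:parts} follows.\qed

\medskip\noindent\textsc{Proof of Theorem \ref{thm:mse}.}
Taking $G=1$ in \eqref{eq:parts} gives $\E_{\by}W=0$. Taking $G=W$ and using \eqref{eq:incr} gives
\[
\E_{\by}W^2=\E_{\by}\hat\Omega+\sum_iw_i\E_{\by}[a_ie_i(\D^i)].
\]
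By \eqref{eq:swap} and Lemma \ref{lem:parts}(a), the last sum is $\E_{\by}F$.

Let $\ell_k(\bd):=\one\{d_k\ne y_k\}/\pi_0(d_k\mid\bd_{-k})$. This function takes values in $[0,B]$ and depends only on the coordinates in $\mathcal A(k)$. Hence $|\delta_i|\le AB$ and $\E_{\by}|\hat\Omega|\le nAB$. Finally, $\E|F|\le nJ_n$.\qed

\subsection{Proof of Theorem \ref{thm:clt}}

\subsubsection{Increments of the variance estimator}
On $\mathcal D_{\by}$ we have $a_j(\bd)=\ell_j(\bd)-\one\{d_j\ne y_j\}\in[0,B]$ and
\[
\hat\Omega(\bd)=\sum_j\sum_{k\in\mathcal A(j)}w_jw_ka_j(\bd)\{\ell_k(\bd)-\ell_k(\bd^j)\}.
\]
Each summand is at most $B^2$ in absolute value. It involves $d_i$ only if $j\in\mathcal A(i)$ or $k\in\mathcal A(i)$, and at most $2A^2$ summands do. Therefore
\begin{equation}\label{eq:omegaincr}
|\hat\Omega(\bd^i)-\hat\Omega(\bd)|\le4A^2B^2\qquad\text{whenever }\bd,\bd^i\in\mathcal D_{\by}.
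\end{equation}

\subsubsection{The test function}
By uniform approximation we may take $f$ continuously differentiable. For $1$-Lipschitz $f$, the Stein equation
\[
u'(x)-xu(x)=f(x)-\E f(Z)
\]
has a solution with $\|u\|_\infty\le2$, $\|u'\|_\infty\le1$ and $\|u''\|_\infty\le2$ \citep[Lemma 2.5]{Ros11}. Differentiating the equation gives $|u(x)+xu'(x)|=|u''(x)-f'(x)|\le3$.

Let $\chi(s):=\min\{1,(s/v-1)_+\}$ and define
\[
H(x,s):=\chi(s)\,s^{-1/2}u(xs^{-1/2}),
\]
with $H:=0$ for $s\le v$. Write $H'$ and $H''$ for derivatives in $x$. Then $|H'|\le1/v$ and $|H''|\le2v^{-3/2}$. The derivative of $s^{-1/2}u(xs^{-1/2})$ in $s$ is $-\frac12s^{-3/2}\{u(z)+zu'(z)\}$ at $z=xs^{-1/2}$. Hence $H$ is Lipschitz in $s$, uniformly in $x$, with constant $(2+\frac32)v^{-3/2}\le4v^{-3/2}$.

\subsubsection{Stein bound}
Put $s(\bd):=\hat\Omega(\bd)+\kappa$ and apply \eqref{eq:parts} to $G=H(W,s)$. Suppose $X_i(\bd)=1$ and write $\bx=\bd^i$. By \eqref{eq:incr}, $G(\bx)-G(\bd)=\Gamma_{1i}(\bd)+\Gamma_{2i}(\bx)$, where
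\begin{align*}
\Gamma_{1i}(\bd)&:=H\big(W(\bd)+\delta_i(\bd),s(\bd^i)\big)-H\big(W(\bd),s(\bd)\big),\\
\Gamma_{2i}(\bx)&:=H\big(W(\bx),s(\bx)\big)-H\big(W(\bx)-e_i(\bx),s(\bx)\big).
\end{align*}
Taylor's formula, $|\delta_i|\le AB$ and \eqref{eq:omegaincr} give $|\Gamma_{1i}-\delta_iH'(W,s)|\le17A^2B^2v^{-3/2}$. Since $a_i\ge0$ and $\E_{\by}a_i\le1$,
\[
\Big|\sum_iw_i\E_{\by}[a_i\Gamma_{1i}(\D)]-\E_{\by}[\hat\Omega H'(W,s)]\Big|\le17nA^2B^2v^{-3/2}.
\]
The function $\Gamma_{2i}$ vanishes unless $M_i>0$. So \eqref{eq:swap} and Lemma \ref{lem:parts}(a) give $\E_{\by}[a_i\Gamma_{2i}(\D^i)]=\E_{\by}\Gamma_{2i}(\D)$. The bounds on $H'$ and $H''$ give $|\Gamma_{2i}-e_iH'(W,s)|\le\min\{2M_i/v,M_i^2v^{-3/2}\}$. Thus
\[
\Big|\sum_iw_i\E_{\by}[a_i\Gamma_{2i}(\D^i)]-\E_{\by}[FH'(W,s)]\Big|\le\sum_i\E_{\by}\min\{2M_i/v,M_i^2v^{-3/2}\}.
\]

\subsubsection{Conclusion of the proof}
We have $\hat\Omega+F=s+(F-\kappa)$ and $|H'|\le1/v$. Therefore $|\E_{\by}[sH'(W,s)-WH(W,s)]|$ is at most the first line on the right of \eqref{eq:general}. By the Stein equation,
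\[
sH'(W,s)-WH(W,s)=\chi(s)\{f(T_\kappa)-\E f(Z)\}.
\]
Removing the factor $\chi(s)$ costs at most $\PP(s<2v\mid\Y=\by)$. This proves \eqref{eq:general}. Setting $\kappa=0$ and using $|F|\le\sum_iM_i$ gives \eqref{eq:main}.\qed

\medskip\noindent\textsc{Proof of Corollary \ref{cor:ci}.}
(a) Taking expectations in \eqref{eq:main} with $v=v_n$ gives $\E\Delta_0\to0$. Approximate the indicator of a half-line from above and below by ramps of width $\epsilon\le1$. This bounds the conditional Kolmogorov distance by $\Delta_0/\epsilon+\epsilon$, which proves the first claim. The second follows because $\PP(\hat\Omega\le0)\to0$.

(b) Here $\hat\Omega\ge B^{-1}\sum_iX_i/q_i=n(1-\hat\tau)/B$. Take $v=n\eta/(4B)$. By Theorem \ref{thm:mse} and Chebyshev's inequality,
\[
\PP(\hat\Omega<2v)\le\PP(\tau>1-\eta)+4(B+J_n)/(n\eta^2).
\]
Now take expectations in \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{thm:real}}

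Let $\varepsilon_i:=D_i-p_i$ and $\sigma_i^2:=p_i(1-p_i)$. Define the bounded quantities
\[
b_i:=\frac{g_i(1,1)}{p_i}+\frac{g_i(0,0)}{1-p_i},\qquad\rho_i:=\frac{g_i(1,Y_i)}{p_i}+\frac{g_i(0,Y_i)}{1-p_i}-b_i.
\]
For $r\in[0,1]$ put
\[
\mu_i(r):=b_i+rI_i\rho_i,\qquad S_r:=n^{-1/2}\sum_i\varepsilon_i\mu_i(r),\qquad Q_r:=n^{-1}\sum_i\sigma_i^2\mu_i(r)^2.
\]
A unit that is not inert has $Y_i(t;\D_{-i})=t$. Hence $\mu_i(1)=O_i(1;\D_{-i})/p_i+O_i(0;\D_{-i})/(1-p_i)$ and $\xi_i=\tau_i^O+\varepsilon_i\mu_i(1)$. It follows that $S_1=\sqrt n(\hat\tau^O-\tau^O)$ and $Q_1=\omega_n$.

Fix $\theta\in\mathbb R$ and a bounded Lipschitz function $\psi:\mathbb R\to\mathbb C$. Implied constants depend only on $\theta$, $\psi$ and $\sup_nB_n$.

\subsubsection{Removing the inert part}
Let $\Psi_r:=\psi(\omega_n)\exp(\ii\theta S_r+\theta^2Q_r/2)$, which is bounded. Then
\begin{equation}\label{eq:deriv}
\frac{d}{dr}\E\Psi_r=\sum_i\E\Big[I_i\rho_i\Big(\frac{\ii\theta\varepsilon_i}{\sqrt n}+\frac{\theta^2\sigma_i^2\mu_i(r)}n\Big)\Psi_r\Big].
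\end{equation}
In the $i$th term condition on $\D_{-i}$, which determines $I_i$, $I_i\rho_i$ and $\mu_i(r)$. Suppose $I_i=1$. Let $\Psi^0,\Psi^1$ be the values of $\Psi_r$ at $D_i=0,1$. Let $\bar M_i$ be the value of $M_i$ at the one of these two assignments where $i$ is not discordant.

By Lemma \ref{lem:parts}(b), raising $D_i$ leaves $\Y$ fixed and changes exactly $\bar M_i$ of the indicators $I_j$. So $S_r$ changes by $n^{-1/2}\{\mu_i(r)+O(\bar M_i)\}$, while $Q_r$ and $\omega_n$ change by $O(\bar M_i/n)$. Therefore
\[
\Psi^1-\Psi^0=\ii\theta n^{-1/2}\mu_i(r)\Psi^0+O(n^{-1}+n^{-1/2}\bar M_i).
\]
Now $\E[\varepsilon_i\Psi_r\mid\D_{-i}]=\sigma_i^2(\Psi^1-\Psi^0)$ and $\E[\Psi_r\mid\D_{-i}]=\Psi^0+O(n^{-1/2}(1+\bar M_i))$. The leading terms in \eqref{eq:deriv} cancel and leave $O(n^{-3/2}+\bar M_i/n)$. Since $\E[I_i\bar M_i]\le B\,\E M_i$, summing over $i$ and integrating over $r$ gives
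\[
\E\Psi_1-\E\Psi_0=O(n^{-1/2}+J_n).
\]

\subsubsection{Removing the linear part}
Let $\tilde\Psi_r:=\psi(\tilde\omega_n)\exp(\ii\theta rS_0+\theta^2r^2Q_0/2)$. Then $\E\tilde\Psi_1=\E\Psi_0+o(1)$ and $\E\tilde\Psi_0=\E\psi(\omega_n)+o(1)$. Also
\[
\frac d{dr}\E\tilde\Psi_r=\sum_i\E\Big[b_i\Big(\frac{\ii\theta\varepsilon_i}{\sqrt n}+\frac{\theta^2\sigma_i^2rb_i}n\Big)\tilde\Psi_r\Big].
\]
Raising $D_i$ changes $rS_0$ by exactly $rb_i/\sqrt n$, and $Q_0$ is constant. With the same notation as above,
\[
\tilde\Psi^1-\tilde\Psi^0=\ii\theta n^{-1/2}rb_i\tilde\Psi^0+O\big(n^{-1}+|\tilde\omega_n(\D^i)-\tilde\omega_n(\D)|\big).
\]
The leading terms cancel again, and by \eqref{eq:scale} the derivative is $o(1)$ uniformly in $r$. Combining the two steps,
\[
\E\big[\psi(\omega_n)e^{\ii\theta S_1+\theta^2\omega_n/2}\big]-\E\psi(\omega_n)\to0.
\]
For $\lambda\in\mathbb R$, choose $\psi(x)=e^{\ii\lambda x-\theta^2x/2}$ on the bounded range of $\omega_n$. Every subsequence has a further subsequence along which $\omega_n$ converges in law to some $\omega\ge c$. Along it, L\'evy's continuity theorem gives $(S_1,\omega_n)\stackrel d\to(\sqrt\omega Z,\omega)$ with $Z$ independent of $\omega$. Hence $S_1/\sqrt{\omega_n}\stackrel d\to N(0,1)$.

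\subsubsection{The sample variance}
We have $\varepsilon_iI_i=(2Y_i-1)q_i(I_i-X_i/q_i)$. So $\sqrt n(S_1-S_0)$ has the form of $W$, with bounded weights that depend only on $\Y$. Theorem \ref{thm:mse} gives $\E S_1^2=O(1+J_n)$ for any bounded $g_i$.

The square $\xi_i^2$ is the IPW summand for the outcome $\varepsilon_iO_i^2/\sigma_i^2$, which is a bounded function of $(D_i,Y_i)$. Its mean given $\D_{-i}$ is $(\tau_i^O)^2+\sigma_i^2\mu_i(1)^2$. Applying the last bound to both outcomes gives
\[
n^{-1}\sum_i\xi_i^2=n^{-1}\sum_i(\tau_i^O)^2+\omega_n+o_p(1),\qquad\hat\tau^O=\tau^O+o_p(1).
\]
Subtracting the square of the second relation from the first completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

We first record a fact about exponential races. Let $E_z$ be independent standard exponential variables indexed by a finite set. Say that $y$ \emph{wins} under positive rates $\lambda$ if it minimizes $E_z/\lambda_z$. Integrating over $E_y$ shows that
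\begin{equation}\label{eq:race}
\PP(y\text{ wins under both }\lambda\text{ and }\lambda')=\Big(\sum_z\max\Big\{\frac{\lambda_z}{\lambda_y},\frac{\lambda'_z}{\lambda'_y}\Big\}\Big)^{-1}.
\end{equation}
In particular, $y$ wins with probability $\lambda_y/\sum_z\lambda_z$. Given that it wins, with probability at least $1/R$ it still wins after all rival rates are multiplied by $R\ge1$.

We bound the worst-case risk from below by a Bayes risk. Form $\lfloor n/m\rfloor$ blocks of size $m$, and fix the outcomes of the remaining units at zero. In each block run an independent race among the profiles $\bz\in\{0,1\}^m$, with rates $2^{\#\{i:z_i=d_i\}}$. Use the same exponential variables for all $\bd$, independently of $\D$, and let the winner be the block's outcome.

Almost surely these potential outcomes are of the form in Proposition \ref{prp:select}(c), with $\beta_i=2\log2$. Tipping pairs lie within blocks, so $J_n\le m-1$. Given $\D$, the outcomes in the blocks agree with their assignments independently, each with probability $2/3$.

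Condition on $(\D,\Y)$ and consider a block with $k$ agreements. Discordant units are inert. Reversing the assignment of an agreeing unit $i$ multiplies the rate ratio $\lambda_{\bz}/\lambda_{\by}$ by $4$ if $z_i\ne y_i$, and leaves it unchanged otherwise. The former profiles carry one third of the total rate. By \eqref{eq:race}, unit $i$ is inert with conditional probability $(2/3+4/3)^{-1}=1/2$.

The block total $\sum_i(1-I_i)$ thus has conditional mean $k/2$. No single reversal multiplies a rate ratio by more than $4$, so the total is zero with conditional probability at least $1/4$. Its conditional variance is therefore at least $k^2/16$. Blocks are conditionally independent, and $\E k^2\ge4m^2/9$. The Bayes risk is at least
\[
\E\operatorname{Var}(\tau\mid\D,\Y)\ge\frac{\lfloor n/m\rfloor\,m^2}{36n^2}\ge\frac m{72n}.
\]
There are finitely many potential outcome maps, so one of them has at least this risk.\qed

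\subsection{Proof of Theorem \ref{thm:count}}

\subsubsection{Upper bound}
Let $\mathcal E_{\by}$ be the set of assignments at which $\by$ solves \eqref{eq:model}, so that $\sum_{\by}\pi_0(\mathcal E_{\by})=\bar K$. If nonempty, $\mathcal E_{\by}$ is a product set whose unconstrained coordinates are
\[
\mathcal F_{\by}:=\{i:h_i(0,\by_{-i})=h_i(1,\by_{-i})=y_i\}.
\]
Put $W_{\by}:=\sum_{i\in\mathcal F_{\by}}\big(1-\one\{D_i\ne y_i\}/\PP(D_i\ne y_i)\big)$. Given $\D\in\mathcal E_{\by}$, its summands are independent and centered, and each has range at most $B$.

Every inert unit belongs to $\mathcal F_{\Y}$, by Assumption \ref{ass:med}(b). Any other member of $\mathcal F_{\Y}$ has $X_i=0$ and contributes $1$ to $W_{\Y}$. Hence $W\le W_{\Y}$. By Hoeffding's lemma, for $\lambda>0$,
\[
\E e^{\lambda W}\le\sum_{\by}\E\big[\one\{\D\in\mathcal E_{\by}\}e^{\lambda W_{\by}}\big]\le\bar Ke^{\lambda^2nB^2/8}.
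\]
Since $e^{\lambda W_+}\le1+e^{\lambda W}$ and $\bar K\ge1$, Jensen's inequality gives $\E W_+\le\log(2\bar K)/\lambda+\lambda nB^2/8$. By Theorem \ref{thm:mse}, $\E W=0$, so $\E|W|=2\E W_+$. Optimizing over $\lambda$ proves (a).

\subsubsection{Lower bound}
Put $\theta:=\frac1{10}\sqrt{\log K/n}\le0.084$ and
\[
\lambda(\bz,\bd):=\prod_{i<n}\{1+\theta(2z_i-1)(2d_i-1)\}.
\]
Let $\nu$ be uniform on the profiles with an even number of ones. We compare two priors, each independent of $\D$.

Under prior 1, each unit $i<n$ independently has $y_i=d_i$ with probability $\theta$. Otherwise its outcome is a constant chosen by a fair coin. Unit $n$ takes the parity of the other outcomes. The solution is unique, and $\Y(\bd)$ has density $\lambda(\cdot,\bd)$ with respect to $\nu$. Also, $n\tau$ is binomial with parameters $n-1$ and $\theta$. Since $n\theta\ge\sqrt{n\log2}/10$, we have $\tau\ge\theta/2$ with probability $1-o(1)$, uniformly in $K$.

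Under prior 0, draw $\bz_1,\dots,\bz_K$ independently from $\nu$. Let $h_i$ choose the value of $y_i$ that brings $\by$ closer to the set $\{\bz_k\}$ in Hamming distance. Parity rules out ties. The solutions of \eqref{eq:model} are the local minima of this distance, which are exactly the profiles $\bz_k$. Select among them by a race over $k$ with rates $\lambda_k:=\lambda(\bz_k,\bd)$. Almost surely this is of the form in Proposition \ref{prp:select}(c). One reversal multiplies a rate ratio by at most $\{(1+\theta)/(1-\theta)\}^2$. By \eqref{eq:race}, all units are inert, and so $\tau=0$, with probability at least $1-4\theta\ge0.66$.

Fix $\bd$ and a set $\mathcal S$ of profiles. Let $\bar\lambda:=K^{-1}\sum_k\lambda_k$, and let $R\in[0,1]$ be the share of $\sum_k\lambda_k$ carried by those $\bz_k$ that lie in $\mathcal S$. The probability of $\Y(\bd)\in\mathcal S$ is $\E R$ under prior 0 and $\E[R\bar\lambda]$ under prior 1. Since $\E\bar\lambda=1$, these differ by at most
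\[
\frac12\E|\bar\lambda-1|\le\frac12\Big(\frac{(1+\theta^2)^n-1}K\Big)^{1/2}\le\frac12\Big(\frac{\sqrt K-1}K\Big)^{1/2}\le\frac14.
\]
So for every design the two laws of $(\D,\Y)$ are within $1/4$ in total variation. It follows that $\PP_0(\tilde\tau\ge\theta/4)+\PP_1(\tilde\tau<\theta/4)\ge3/4$.

The probabilities of $|\tilde\tau-\tau|\ge\theta/4$ under the two priors therefore sum to at least $0.75-0.34-o(1)$, which exceeds $0.4$ for large $n$. Under one prior the mean absolute error is at least $\theta/20$. This proves (b).\qed

\end{document}
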